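# High-Dimensional Cost-Constrained Regression Via Dimension-Free Lists of Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cost-constrained regression seeks the best linear predictor whose variables fit within a hard budget. Suppose that at most $k$ of the $p$ predictors are affordable together and that their correlation matrix has condition number at most $\kappa$. We prove that a list of at most $4\{4\kappa(1+1/\delta)\}^k$ models contains a $(1+\delta)$-accurate submodel of every affordable model, however large $p$ is. This has two consequences.

First, under a corresponding sparse eigenvalue condition on the design, a deterministic search solves the sample problem within a factor $1+\delta$ without exceeding the budget. Its running time is exponential in $k$ but linear in $np$.

Second, let $r$ bound the optimal affordable risk, and let $a$ bound its excess over the noise variance. For sub-Gaussian data with $n\gtrsim k\log(ep/k)$, cost-constrained least squares has excess risk of order at most
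$$\sqrt{\frac{ar\,k\log(e\min\{\kappa,p/k\})}{n}}+\frac{rk\log(ep/k)}{n}.$$
This rate is minimax when a fixed fraction of the predictors, at least $2k$ in number, share the lowest price. For Gaussian data with equal costs, if $\kappa\to\infty$, $\kappa\le p/k$ and the first term dominates, the minimax excess risk is asymptotically exactly $2\{a(2r-a)k\log\kappa/n\}^{1/2}$ in probability.

**Keywords:** Approximation scheme; Best subset selection; Budget constraint; Condition number; Minimax rate.

## 1. Introduction

A clinic may record thousands of biomarkers during a study and afford only a few for each later patient. It then needs the most accurate model whose total price is within its budget. Yu, Fu, and Liu (2022) formulated this task as high-dimensional cost-constrained regression. They observed that the best affordable model may share no variable with the true model, so recovering the true support does not solve the problem.

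Their HCR algorithm solves a sequence of knapsack problems. Under a regularity condition it converges to a stationary point, and global optimality requires further conditions. Their statistical guarantee is classical consistency, without a rate. Two basic questions remain. How much computation is needed to find a nearly optimal affordable model? How many observations are needed to learn it?

In the literature, the computational question has been studied mostly for equal costs. That case is NP-hard (Natarajan 1995), and the available guarantees are of four kinds.

- Forward regression respects the budget, but is guaranteed only a fixed fraction of the optimal explained variance (Das and Kempe 2011).
- Regularized thresholding reaches the optimal error after inflating the budget by a factor of order $\kappa$ (Axiotis and Sviridenko 2022). Lin, Mirrokni, and Woodruff (2026) give conditional evidence that polynomial time requires nearly this inflation.
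- Approximation schemes for general designs keep the budget, but take time of order about $p^{k-1}$ (Har-Peled, Indyk, and Mahabadi 2018; Cardinal and Ooms 2019).
- Other algorithms exploit sparse or low-rank design matrices (Del Pia, Dey, and Weismantel 2020; Yi and Li 2026).

For the statistical question, the rate is $k\log(p/k)/n$ when the true model is affordable (Raskutti, Wainwright, and Yu 2011). Otherwise, the usual uniform bound over feasible models gives the square root of this quantity, as in persistence theory (Greenshtein and Ritov 2004). Xu, Xu, and Zhou (2026) show in a related model that a binding budget does force a square-root rate in $n$.

In this article, we show that the number of essentially different affordable fits is governed by $\kappa^k$ rather than by the number $\binom pk$ of supports. Theorem 1 constructs a list that approximates all of them and whose size does not depend on $p$. Applied to the sample, it gives an approximation scheme whose exponents are optimal up to constant factors under the exponential time hypothesis (Corollary 1 and Theorem 2). Applied to the population, it removes $p$ from the square-root term of the excess risk (Theorem 3). We then prove a matching lower bound and find the exact asymptotic constant, under the conditions stated in Theorems 4 and 5. To our knowledge, these results are new even for best subset selection.

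Several ingredients are borrowed. Lemma 1 is essentially the spectral estimate of Das and Kempe (2011), which Elenberg et al. (2018) extended to general losses. Sampling in proportion to residual gain, in order to hit an unknown optimal set, is familiar in parameterized approximation (Jaiswal, Kumar, and Sen 2014; Skowron 2017). Abo Khamis et al. (2014) bounded lists of nearly disjoint sparse approximations for dictionaries with coherence $O(1/k)$. We require neither incoherence nor disjointness.

Section 2 sets up the problem, and Section 3 presents the method. Section 4 treats other losses and groups of variables. Section 5 gives the optimality results, and Section 6 concludes. All proofs are in the supplementary materials at the end.

## 2. High-Dimensional Cost-Constrained Regression

### 2.1. The Problem

We observe $n$ independent copies $(Y,\mathbf X)$ of
$$y=x^T\beta^0+\epsilon. \tag{1}$$
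Here $x\in\mathbb R^p$ has mean zero and positive-definite covariance $\Sigma$. The error $\epsilon$ is independent of $x$, with mean zero and variance $\sigma^2$. Predictor $j$ costs $c_j>0$, and the budget is $C\ge\min_jc_j$. Write
$$\mathcal F=\Big\{S:\sum_{j\in S}c_j\le C\Big\},\qquad k=\max_{S\in\mathcal F}|S|,\qquad H=\log|\mathcal F|.$$
Then $k\log2\le H\le k\log(ep/k)$. A vector is *feasible* if its support belongs to $\mathcal F$. The population and sample problems are
$$\min_{\beta\text{ feasible}}\ (\beta-\beta^0)^T\Sigma(\beta-\beta^0), \tag{2}$$
$$\min_{\beta\text{ feasible}}\ n^{-1}\|Y-\mathbf X\beta\|_2^2. \tag{3}$$

### 2.2. Shortfall and Conditioning

Let $R(\beta)=E(y-x^T\beta)^2$, and let $R^*$ be its minimum over feasible vectors. The *excess risk* is $\mathcal E(\beta)=R(\beta)-R^*$. The *shortfall* $A=R^*-\sigma^2$ is the optimal value of (2). It vanishes exactly when the true model is affordable.

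With $\Gamma$ the correlation matrix of $x$, define
$$\kappa=\frac{\lambda_{\max}(\Gamma)}{\min_{\emptyset\ne S\in\mathcal F}\lambda_{\min}(\Gamma_{SS})}.$$
This number lies between 1 and the condition number of $\Gamma$. For example, the correlations $0.5^{|i-j|}$ used by Yu, Fu, and Liu (2022) give $\kappa\le9$ for every $p$.

## 3. Motivation and Methodology

### 3.1. Orthogonal Design Case

Suppose that $\Sigma=I$ and $0<\delta\le1$. Delete from a feasible set every variable with $(\beta_j^0)^2\le\delta\|\beta^0\|_2^2/k$. The risk increases by at most $\delta\|\beta^0\|_2^2$. At most $k/\delta$ of the $p$ variables survive this test, so only $(e/\delta)^k$ sets need to be examined.

This argument fails for correlated predictors, because a variable may become useful only after others have been bought. We therefore recompute the importance of each variable from the current residual.

### 3.2. General Case

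The construction works for vectors $y,x_1,\dots,x_p$ in any inner product space, with all $x_j\ne0$. We use it with both the population and the empirical inner product. In this section $\Gamma$ is the Gram matrix of the vectors $x_j/\|x_j\|$ in the chosen inner product.

Let $P_T$ project onto the span of $\{x_j:j\in T\}$. Define the errors and scores
$$Q(T)=\|y-P_Ty\|^2,\qquad Q_0=Q(\{1,\dots,p\}),\qquad s_j(T)=\frac{\langle x_j,y-P_Ty\rangle^2}{\|x_j\|^2}.$$
Put $m_S=\lambda_{\min}(\Gamma_{SS})$ and $L_N=\max_{|J|\le N}\lambda_{\max}(\Gamma_{JJ})$.

**Lemma 1.** If $T\subseteq S$ and $|J|\le N$, then
$$\sum_{j\in S\setminus T}s_j(T)\ge m_S\{Q(T)-Q(S)\},\qquad \sum_{j\in J}s_j(T)\le L_N\{Q(T)-Q_0\}. \tag{4}$$

Thus, while $T$ fits noticeably worse than $S$, the missing members of $S$ hold a fixed share of the score. Our method passes weight from each set to its extensions in proportion to their scores, and discards sets of small weight.

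**List Search for Cost-Constrained Regression**

**Step 1.** Choose a breadth $b\ge1$. Set $N=\min\{p,\lceil2kb\rceil\}$, $\mathcal L_0=\{\emptyset\}$ and $w(\emptyset)=1$.

**Step 2.** For $i=1,\dots,k$, do the following.

- For each $T\in\mathcal L_{i-1}$, let $J(T)$ index the $N$ largest scores, and let $z(T)$ be their sum.
- For each $j\in J(T)$ with $s_j(T)>0$, send weight $w(T)s_j(T)/z(T)$ to $T\cup\{j\}$.
- Let $w(U)$ be the total weight received by a set $U$ of size $i$. Keep
$$\mathcal L_i=\{U:\ w(U)\ge2^{-k-1}(2b)^{-i}\}.$$

**Step 3.** Let $\mathcal L=\bigcup_{i=0}^k\mathcal L_i$. Return the least-squares fit on the feasible member of $\mathcal L$ with the smallest $Q$.

**Theorem 1.** The list satisfies $|\mathcal L|\le4(4b)^k$. Let $\delta>0$, and let $S$ be any nonempty set with $|S|\le k$, $m_S>0$ and $b\ge(1+1/\delta)L_N/m_S$. Then some $T\in\mathcal L$ satisfies
$$T\subseteq S,\qquad Q(T)-Q_0\le(1+\delta)\{Q(S)-Q_0\}. \tag{5}$$

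The inclusion $T\subseteq S$ preserves the hard budget. Costs enter Steps 1 and 2 only through $k$. One list therefore serves all prices and budgets under which at most $k$ variables are affordable.

**Corollary 1.** Use the empirical inner product, and let $S$ support a solution of (3). If $L_N/m_S\le\hat\kappa$ and $b=\hat\kappa(1+1/\delta)$, list search returns a feasible vector whose objective value is at most $1+\delta$ times the minimum. It uses
$$O\big(knp\,\{4\hat\kappa(1+1/\delta)\}^k\big)$$
arithmetic operations.

Only sparse eigenvalues appear, so $p\gg n$ is allowed. The output can also initialize HCR. Since HCR never increases the objective (Yu, Fu, and Liu 2022, Theorem 2), its iterates retain the guarantee.

## 4. Extensions

### 4.1. General Loss Functions

Let $\ell$ be a differentiable convex function, bounded below, with a minimizer $\beta_T$ over the vectors supported on each $T$. Run list search with $Q(T)=\ell(\beta_T)$, $Q_0=\inf\ell$ and $s_j(T)=\{\partial_j\ell(\beta_T)\}^2$.

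**Proposition 1.** Suppose that $\ell(\beta+v)\le\ell(\beta)+\langle\nabla\ell(\beta),v\rangle+L\|v\|_2^2/2$ whenever $v$ has at most $N$ nonzero entries. Suppose also that $\ell$ is $m$-strongly convex on vectors supported on $S$. Then Theorem 1 holds with $L/m$ in place of $L_N/m_S$.

This covers the logistic and squared hinge losses with a ridge penalty.

### 4.2. Groups of Variables

Suppose that test $j$ supplies a group of variables. Let $T$ range over sets of tests, and put $s_j(T)=\|P_{\{j\}}(y-P_Ty)\|^2$. Form $\Gamma$ from an orthonormal basis of each group, and index its blocks by tests.

**Proposition 2.** With these definitions Theorem 1 holds, with $k$ the largest number of affordable tests.

## 5. Theoretical Properties

### 5.1. Computational Optimality

Given $\Sigma$ and $\beta^0$, list search also solves (2) within a factor $1+\delta$, using $\{4\kappa(1+1/\delta)\}^kp^{O(1)}$ operations. Both exponents have the right order under the exponential time hypothesis (ETH), which states that 3-SAT has no subexponential algorithm.

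**Theorem 2.** Assume ETH. Consider (2) with unit costs, budget $k$ and rational input of length $I$. For no computable function $f$ is there

(i) a 2-approximation algorithm with running time $f(k)\kappa^{o(k)}I^{O(1)}$, or

(ii) a $(1+\delta)$-approximation algorithm for inputs with $\kappa\le2$ with running time $f(k)(1/\delta)^{o(k)}I^{O(1)}$.

### 5.2. The Minimax Rate

Call the model *sub-Gaussian* if every linear combination $v$ of $x_1,\dots,x_p,\epsilon$ satisfies $\|v\|_{\psi_2}\le K_0(Ev^2)^{1/2}$. Below, $K$ denotes constants depending only on $K_0$. The upper bounds need no sparsity of $\beta^0$ and no separation between competing models.

**Theorem 3.** Suppose that the model is sub-Gaussian, $t\ge1$, $0\le\delta\le1$ and $n\ge K(H+t)$. Put $h=\min\{k\log(e\kappa),H\}$. With probability at least $1-e^{-t}$, every least-squares fit $\hat\beta$ on a feasible set that solves (3) within a factor $1+\delta$ satisfies
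$$\mathcal E(\hat\beta)\le K\left\{\sqrt{\frac{AR^*(h+t)}{n}}+\frac{R^*(H+t)}{n}+\delta R^*\right\}. \tag{6}$$

For bounded $k$, $\kappa$ and $R^*$, the exact solution of (3) thus has excess risk $O_P(n^{-1/2})$ even when $\log p$ is of order $\sqrt n$. A union bound over feasible sets gives only $O_P(n^{-1/4})$ in that case.

**Corollary 2.** Suppose that the model is sub-Gaussian, $t\ge1$, $b\ge18\kappa$ and $n\ge K\{bk\log(ep/k)+t\}$. With probability at least $1-2e^{-t}$, the output of list search on the sample satisfies (6) with $\delta=18\kappa/b$.

Taking $b$ of order $n/\{k\log(ep/k)\}$ makes the last term of (6) of order $\kappa R^*k\log(ep/k)/n$.

For the lower bounds, let $M$ count the predictors with cost in $(C/(k+1),C/k]$. Any $k$ of them are affordable. For $0\le a\le r$ and $\bar\kappa\ge1$, let $\mathcal G(a,r,\bar\kappa)$ be the class of Gaussian models (1) with $A\le a$, $R^*\le r$ and $\kappa\le\bar\kappa$.

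**Theorem 4.** Suppose that $M\ge2k$ and $n\ge k\log(eM/k)$. For every estimator with feasible output, there is a model in $\mathcal G(a,r,\bar\kappa)$, with at most $3k$ nonzero true coefficients, under which
$$\mathcal E(\hat\beta)\ge c\left\{\sqrt{\frac{ar\,k\log(e\min\{\bar\kappa,M/k\})}{n}}+\frac{rk\log(eM/k)}{n}\right\} \tag{7}$$
with probability at least $1/20$. The constant $c>0$ is universal.

When $M$ is a fixed fraction of $p$, (7) matches (6) with $\delta=0$ and fixed $t$. This holds whenever a fixed fraction of the predictors, at least $2k$ in number, share the lowest price. For bounded $\kappa$, Corollary 2 shows that list search attains the same rate.

### 5.3. The Exact Constant

**Theorem 5.** Consider a sequence of problems with $0<a\le r$ in which
$$\bar\kappa\to\infty,\qquad \bar\kappa\le M/k,\qquad \frac{rH^2}{a\,n\,k\log\bar\kappa}\to0. \tag{8}$$
Put
$$\psi=2\sqrt{\frac{a(2r-a)\,k\log\bar\kappa}{n}}.$$
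For every fixed $\eta>0$, a solution $\hat\beta$ of (3) satisfies
$$\sup_{\mathcal G(a,r,\bar\kappa)}P\{\mathcal E(\hat\beta)>(1+\eta)\psi\}\to0.$$
Conversely, taking the infimum over all estimators with feasible output,
$$\inf_{\tilde\beta}\sup_{\mathcal G(a,r,\bar\kappa)}P\{\mathcal E(\tilde\beta)>(1-\eta)\psi\}\to1.$$

The last condition in (8) says that the square-root term dominates. In this regime the sample problem proposed by Yu, Fu, and Liu (2022) is asymptotically minimax, including its constant, and the dimension is absent from the answer.

## 6. Conclusion

For well-conditioned predictors, a list whose size does not depend on $p$ approximates every affordable fit. This gives a global approximation guarantee under a hard budget, and it determines the minimax excess risk under the conditions of Section 5.

The search is exponential in $k$, so it is intended for budgets that cover few variables or tests. We have not studied its numerical performance. A strong common factor can make $\kappa$ of order $p$, and the bounds then revert to the usual ones. Sharp rates remain open for arbitrary price vectors and for true models with far fewer than $k$ variables.

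## Supplementary Materials

### S1. Proofs for Sections 3 and 4

**Proof of Lemma 1.** Write a vector in the span of $\{x_j:j\in J\}$ as $v=\sum_{j\in J}\gamma_jx_j/\|x_j\|$. Then
$$\|v\|^2=\gamma^T\Gamma_{JJ}\gamma,\qquad\sum_{j\in J}\langle x_j,v\rangle^2/\|x_j\|^2=\gamma^T\Gamma_{JJ}^2\gamma.$$
The second quantity lies between $\lambda_{\min}(\Gamma_{JJ})\|v\|^2$ and $\lambda_{\max}(\Gamma_{JJ})\|v\|^2$. For $v=P_J(y-P_Ty)$, it equals $\sum_{j\in J}s_j(T)$. This $v$ always satisfies $\|v\|^2\le Q(T)-Q_0$. If $J=S\supseteq T$, then $\|v\|^2=Q(T)-Q(S)$. Finally, the scores vanish on $T$. ∎

**Proof of Theorem 1.** The total weight at each level is at most 1. Hence $|\mathcal L_i|\le2^{k+1}(2b)^i$, and summing gives the size bound.

Suppose that every subset of $S$ in $\mathcal L$ violates (5). Let $T$ be such a subset, and put $\Delta=Q(T)-Q(S)$. Then $\Delta>0$ and $Q(T)-Q_0<(1+1/\delta)\Delta$. By (4), $z(T)>0$ and
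$$z(T)\le L_N(1+1/\delta)\Delta\le b\,m_S\Delta\le b\sum_{j\in S\setminus T}s_j(T).$$
If $N<p$, each score outside $J(T)$ is at most $z(T)/N$. The members of $S\setminus J(T)$ then have total score at most $kz(T)/N\le z(T)/(2b)$. If $N=p$, there are no such members. In both cases $T$ sends at least a fraction $q=1/(2b)$ of its weight to subsets of $S$.

Let $\mu_i$ be the total weight of the subsets of $S$ in $\mathcal L_i$. At level $i$, at most $\binom{|S|}{i}$ subsets of $S$ are discarded, so
$$\mu_i\ge q\mu_{i-1}-\binom{|S|}{i}2^{-k-1}q^i.$$
Since $\mu_0=1$, we obtain $\mu_i/q^i\ge1-2^{|S|-k-1}\ge1/2$ for all $i\le|S|$. Taking $i=|S|$ shows that $S\in\mathcal L$. But $T=S$ satisfies (5), a contradiction. ∎

**Proof of Corollary 1.** The set $T$ in (5) is feasible, and $Q_0\ge0$ gives $Q(T)\le(1+\delta)Q(S)$. Fitting a listed set and finding its $N$ largest scores takes $O(nk^2+np)$ operations. Duplicate extensions are merged by radix sorting, at cost $O(kp)$ per listed set. ∎

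**Proof of Propositions 1 and 2.** The proof of Theorem 1 uses only (4), the bound $Q\ge Q_0$, and the vanishing of the scores on $T$.

For Proposition 1, minimize the strong convexity lower bound at $\beta_T$ over vectors supported on $S$. This gives $\sum_{j\in S\setminus T}s_j(T)\ge2m\{Q(T)-Q(S)\}$. A gradient step of size $1/L$ on the coordinates $J$ gives $\sum_{j\in J}s_j(T)\le2L\{Q(T)-Q_0\}$.

For Proposition 2, apply the proof of Lemma 1 to the orthonormal bases of the groups. ∎

### S2. Proof of Theorem 2

The reductions follow standard patterns; compare Gupte and Vaikuntanathan (2021).

(i) By ETH and the sparsification lemma (Impagliazzo, Paturi, and Zane 2001), there are $D,\gamma>0$ such that 3-SAT with $\nu$ variables and at most $D\nu$ clauses cannot be solved in time $O(2^{\gamma\nu})$. Split the clauses evenly into $k$ groups. Create a column $(i,\alpha)$ for each group $i$ and each assignment $\alpha$ to its variables that satisfies it. We may assume that every group has such an assignment. Then $p\le k8^{\lceil D\nu/k\rceil}$.

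Define a matrix $\mathbf D$ with these columns. Its first $k$ rows indicate the groups. For each pair $i<i'$ and each variable $l$ they share, add a row with entry $\alpha(l)\in\{0,1\}$ in columns $(i,\alpha)$, entry $-\alpha'(l)$ in columns $(i',\alpha')$, and zeros elsewhere. Let $\mathbf t$ equal 1 on the first $k$ rows and 0 on the rest. Put
$$F(\beta)=\|\mathbf D\beta-\mathbf t\|_2^2+\|\beta\|_2^2/(25k^2).$$
This is a nonnegative constant plus the objective of (2), with $\Sigma=\mathbf D^T\mathbf D+I/(25k^2)$ and $\beta^0=\Sigma^{-1}\mathbf D^T\mathbf t$.

If the formula is satisfiable, a feasible 0–1 vector has $F=1/(25k)$. A 2-approximation of (2) then has $F<1/9$. Conversely, a feasible vector with $F<1/9$ has exactly one nonzero entry in each group, and each exceeds $2/3$. The chosen assignments must agree, since a disagreement would produce a residual larger than $2/3$. A 2-approximation therefore decides satisfiability.

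The diagonal entries of $\Sigma$ are at most $k\nu+2$, so $\kappa\le25k^2(k\nu+2)p$. For a sufficiently large fixed $k$, the assumed running time is $O(2^{\gamma\nu})$, a contradiction.

(ii) Under ETH, no algorithm decides whether a $p$-vertex graph has an independent set of size $k$ in time $f(k)p^{o(k)}$ (Chen et al. 2006). Given its adjacency matrix $\mathbf W$, let $\Sigma=I+\mathbf W/(3p)$ and $\beta^0=\Sigma^{-1}\mathbf 1$. The spectrum of $\Sigma$ lies in $[2/3,4/3]$, so $\kappa\le2$.

A set $S$ explains variance $V(S)=\mathbf 1^T\Sigma_{SS}^{-1}\mathbf 1$. Suppose that it spans $l$ edges. The identity $(I+E)^{-1}=I-E+E(I+E)^{-1}E$ gives
$$V(S)\le|S|-\frac{2l}{3p}+\frac32\cdot\frac{2lp}{9p^2}=|S|-\frac{l}{3p},$$
with equality if $l=0$. The optimal value of (2) is at most $3p/2$. With $\delta=1/(5p^2)$, a $(1+\delta)$-approximation has additive error below $1/(3p)$. It therefore finds an independent set of size $k$ whenever one exists. ∎

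### S3. Proofs of Theorem 3 and Corollary 2

Let $\|\cdot\|$ be the population $L_2$ norm and $\mathbb P_n$ the sample average. Let $f_S$ be the population projection of $y$ onto the predictors in $S$. Define
$$e_S=y-f_S,\qquad A_S=\|x^T\beta^0-f_S\|^2,\qquad R_S=\sigma^2+A_S,\qquad Z_S=(\mathbb P_n-E)(e_S^2-\epsilon^2).$$
Let $S^*$ be an optimal feasible set.

For linear combinations $v,v'$ of $(x,\epsilon)$, Bernstein's inequality (Vershynin 2018, Sections 2.7–2.8) gives
$$|(\mathbb P_n-E)(vv')|\le K\|v\|\|v'\|\big(\sqrt{s/n}+s/n\big) \tag{9}$$
with probability at least $1-2e^{-s}$.

Apply Theorem 1 in the population with $b=\kappa(1+4^i)$, for each $i\ge0$. We obtain nonrandom lists $\mathcal L^{(i)}$ with
$$|\mathcal L^{(i)}|\le4\{4\kappa(1+4^i)\}^k.$$
Each feasible $S$ has a subset $T_i(S)\in\mathcal L^{(i)}$ such that
$$\|f_S-f_{T_i(S)}\|^2=A_{T_i(S)}-A_S\le4^{-i}A_S. \tag{10}$$

**Lemma 2.** Fix $u\ge0$ and $t\ge1$ with $k\log(e\kappa)+t\le n$. Put
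$$\omega=\big[u(\sigma^2+u)\{k\log(e\kappa)+t\}/n\big]^{1/2}.$$
With probability at least $1-e^{-t}/2$, all feasible $S$ with $A_S\le u$ and all $i\ge0$ satisfy
$$|Z_S-Z_{T_i(S)}|\le K(i+1)2^{-i}\omega,\qquad |Z_S|\le K\omega.$$

*Proof.* For $T=T_l(S)$ and $T'=T_{l+1}(S)$, we have $e_T^2-e_{T'}^2=(f_{T'}-f_T)(e_T+e_{T'})$. By (10), the two factors have norms at most $K2^{-l}\sqrt u$ and $K\sqrt{\sigma^2+u}$. The logarithm of the number of such pairs is at most $K(l+1)k\log(e\kappa)$.

Apply (9) with $s$ a sufficiently large multiple of $(l+1)\{k\log(e\kappa)+t\}$. A union bound over pairs and levels gives $|Z_T-Z_{T'}|\le K(l+1)2^{-l}\omega$ for all of them. By (10), $f_{T_l(S)}=f_S$ for all large $l$. Summing over $l\ge i$ proves the first claim.

Next, $e_T^2-\epsilon^2=(e_T-\epsilon)(e_T+\epsilon)$, with factors of norms $\sqrt{A_T}$ and at most $2\sqrt{R_T}$. A union bound over the sets $T_0(S)$ gives $|Z_{T_0(S)}|\le K\omega$, which proves the second claim. ∎

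**Proof of Theorem 3.** Put $\rho=(H+t)/n$, which we may take smaller than any fixed constant. The unit sphere of each feasible span has a $1/4$-net of size at most $9^k$, and $k\log2\le H$. Apply (9) and a union bound. With probability at least $1-e^{-t}/2$, we have $\mathbb P_ne_{S^*}^2\le2R^*$, and every $S\in\mathcal F$ and every $v$ in its span satisfy
$$\tfrac12\|v\|^2\le\mathbb P_nv^2\le\tfrac32\|v\|^2,\qquad |\mathbb P_n(e_Sv)|\le K\sqrt{\rho R_S}\,\|v\|,\qquad |Z_S|\le K\sqrt{\rho A_SR_S}. \tag{11}$$

Let $\hat\beta$ be the fit on $\hat S$, and put $v=x^T\hat\beta-f_{\hat S}$. The normal equations give $\mathbb P_nv^2=\mathbb P_n(e_{\hat S}v)$. Hence $\|v\|^2$ and $\mathbb P_nv^2$ are at most $K\rho R_{\hat S}$. Approximate optimality gives
$$\mathbb P_ne_{\hat S}^2-\mathbb P_nv^2\le\mathbb P_ne_{S^*}^2+2\delta R^*.$$
Since $\mathbb P_ne_S^2=\mathbb P_n\epsilon^2+A_S+Z_S$, it follows that
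$$\mathcal E(\hat\beta)=A_{\hat S}-A+\|v\|^2\le Z_{S^*}-Z_{\hat S}+K\rho R_{\hat S}+2\delta R^*. \tag{12}$$

By (11), $|Z_S|\le A_S/4+K\rho R_S$. Insert this in (12), use $R_{\hat S}\le R^*+A_{\hat S}$, and move the terms in $A_{\hat S}$ to the left. We obtain
$$A_{\hat S}\le u:=K\{A+(\rho+\delta)R^*\},\qquad\sigma^2+u\le KR^*.$$
The number $u$ is nonrandom. Use Lemma 2 if $h<H$, and (11) if $h=H$. In both cases
$$|Z_{S^*}|+|Z_{\hat S}|\le K\sqrt{uR^*(h+t)/n}\le K\sqrt{AR^*(h+t)/n}+K(\rho+\delta)R^*.$$
Substitution in (12) proves (6). ∎

**Proof of Corollary 2.** We have $k\le N\le3kb$ and $\binom pN\le(ep/k)^N$. By the same net argument, with probability at least $1-e^{-t}$ the first inequality of (11) holds on the span of every $N$ predictors. On those sets, the extreme eigenvalues of the normalized sample Gram matrix are within a factor 3 of their population values. Hence the empirical ratio $L_N/m_S$ is at most $9\kappa$ for every feasible $S$. With $\delta=18\kappa/b\le1$, we have $b\ge9\kappa(1+1/\delta)$. Apply Theorems 1 and 3. ∎

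### S4. Proof of Theorem 4

**A block construction.** Form $k$ independent, identically distributed blocks from the $M$ designated predictors. Make all other predictors independent standard normal variables. Each block contains candidates $x_1,\dots,x_B$, and possibly other variables.

Block $i$ contributes $w+dv_{\theta_i}$ to $y$. Here $w$ and the $v_j$ are linear in the variables of the block, $Ev_j^2=1$, and the $\theta_i$ are independent and uniform on $\{1,\dots,B\}$. Set
$$\sigma^2=r/2,\qquad d^2=\sigma^2\log B/(4n).$$
Let $G(U)$ be the variance explained by a subset $U$ of a block. Suppose that, for some $\mu\ge0$, the set $\{x_{\theta_i}\}$ maximizes $G(U)-\mu|U|$ with margin at least $\gamma$. A feasible support has at most $k$ variables. Summing over blocks therefore gives
$$\mathcal E(\hat\beta)\ge\gamma W,$$
where $W$ counts the blocks in which the selected subset differs from $\{x_{\theta_i}\}$.

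Condition on all indices except $\theta_i$. Let $\Lambda_j$ be the likelihood ratio of $\theta_i=j$ against the model $P_0$ in which the term $dv_{\theta_i}$ is absent. Then
$$E_0\Lambda_j^2=(1-2d^2/\sigma^2)^{-n/2}\le B^{1/2}.$$
The events $D_j$ that the estimator selects exactly $\{x_j\}$ in this block are disjoint. By Cauchy–Schwarz,
$$B^{-1}\sum_jE_0(\Lambda_j1_{D_j})\le B^{-3/4}\sum_jP_0(D_j)^{1/2}\le B^{-1/4}<0.85$$
for $B\ge2$. Thus $EW\ge0.15k$. Since $W\le k$, we get $P(W\ge k/10)\ge1/20$. For some fixed $\theta$, the excess risk is therefore at least $k\gamma/10$ with probability at least $1/20$.

**The second term of (7).** Take $B=\lfloor M/k\rfloor$ independent standard normal candidates, with $w=0$ and $v_j=x_j$. Then $A=0$, $\kappa=1$, and we may take $\mu=\gamma=d^2/2$. This gives the second term.

**The first term of (7).** Put $g^2=2a/(5k)$. We give two designs, each with $\gamma\ge0.8gd$ and $\log B\ge c\log(e\min\{\bar\kappa,M/k\})$. This suffices, because
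$$kgd=\{ark\log B/(20n)\}^{1/2}.$$
We may assume $d\le g/2$. Otherwise $kgd\le2kd^2$, and the second term already dominates.

If $\bar\kappa<100$ or $M<4k$, take $B=2$ independent standard normal candidates, with $w=g(x_1+x_2)$ and $v_j=x_j$. Then $\kappa=1$. The choice $\mu=\{(g+d)^2+g^2\}/2$ gives $\gamma\ge gd$.

Otherwise take $B=\lfloor\min\{\sqrt{\bar\kappa}/5,\ M/k-2\}\rfloor\ge2$. Let $u_1,u_2,z_1,\dots,z_B$ be independent standard normal variables, and put $f=(u_1+u_2)/\sqrt2$. The block consists of $u_1$, $u_2$ and the surrogates $x_j=f+z_j/2$. Take $w=gf$ and $v_j=z_j$, so that each block has at most three nonzero true coefficients. With $\mu=g^2/2$, the values of $G(U)-\mu|U|$ are as follows.

| Subset $U$ | $G(U)-\mu\lvert U\rvert$ |
|---|---|
| $\{x_{\theta_i}\}$ | at least $0.3g^2+0.8gd$ |
| another single surrogate | $0.3g^2$ |
| $\emptyset$, $\{u_1\}$ or $\{u_2\}$ | $0$ |
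| two or more variables | at most $d^2\le0.25g^2$ |

Hence $\gamma\ge0.8gd$.

To bound $\kappa$, give coefficients $\alpha$ to $(u_1,u_2)$ and $\beta$ to the surrogates. The resulting variance is $V=\|\alpha+(\sum_j\beta_j)\mathbf 1/\sqrt2\|_2^2+\|\beta\|_2^2/4$, and $\|\alpha\|_2^2+\|\beta\|_2^2\le(8B+4)V$. All predictors have variance at most $5/4$, so $\lambda_{\min}(\Gamma)\ge1/(10B+5)$. Also $\lambda_{\max}(\Gamma)\le B+2$. Thus $\kappa\le25B^2\le\bar\kappa$.

In both designs $A\le k(g^2+d^2)\le a/2$, and so $R^*\le r$. Taking the larger of the two lower bounds proves (7). ∎

### S5. Proof of Theorem 5

We have $H\ge\log\binom Mk\ge k\log\bar\kappa$. Condition (8) therefore implies
$$rH/n=o(\psi),\qquad\psi=o(a),\qquad rk\log\bar\kappa/n=o(a). \tag{13}$$

**Upper bound.** All estimates below are uniform over $\mathcal G(a,r,\bar\kappa)$. Use $\bar\kappa$ in place of $\kappa$ in the lists, and take $t=i=\lceil\sqrt{\log\bar\kappa}\rceil$.

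By Theorem 3, with probability tending to one, $A_{\hat S}\le u:=A+K\psi$. Lemma 2 then gives $Z_{\hat S}=Z_T+o_P(\psi)$ for $T=T_i(\hat S)$. This set satisfies $A_T\le(1+4^{-i})u=A+o(a)$, and $\log|\mathcal L^{(i)}|\le(1+o(1))k\log\bar\kappa$.

For each fixed $T$ obeying this bound on $A_T$, Gaussianity and $\sigma^2\le r-A$ give
$$\operatorname{Var}(e_T^2-\epsilon^2)=4\sigma^2A_T+2A_T^2\le2A(2r-A)+o(ar)\le V,$$
where $V=(1+o(1))\,2a(2r-a)$. The subexponential norm of this variable is at most $K\sqrt V$. The variance form of Bernstein's inequality (Boucheron, Lugosi, and Massart 2013, Theorem 2.10) gives
$$P\big\{-Z_T>\sqrt{2Vs/n}+K\sqrt V\,s/n\big\}\le e^{-s}.$$
Take $s=\log|\mathcal L^{(i)}|+t$ and a union bound. We obtain $-Z_{\hat S}\le(1+o_P(1))\psi$. Also $Z_{S^*}=O_P(\sqrt{ar/n})=o_P(\psi)$. The upper bound follows from (12) and (13).

**Lower bound.** We plant one slightly superior model among $B^k$ tied models. The posterior argument is of the kind used for all-or-nothing transitions (Niles-Weed and Zadik 2020).

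*Step 1: Tied models.* Fix $\tau\in(0,1/2)$, and put
$$B=\lfloor\tau\bar\kappa/2\rfloor,\qquad a_1=(1-\tau)a,\qquad a_2=a_1/(1+\tau),\qquad\sigma_0^2=r-a_1.$$
Let $\xi$ have coordinates $e$, $f_i$ and $z_{ij}$, for $i\le k$ and $j\le B$, together with all unused predictors. Define $kB\le M$ of the designated predictors, and the response, by
$$x_{ij}=f_i-\sqrt\tau z_{ij},\qquad y=\sigma_0e+g\sum_if_i,\qquad\text{where }\frac{kg^2\tau}{1+\tau}=a_1.$$
We identify a linear function of $\xi$ with its coefficient vector, and write $|\cdot|$ for the Euclidean norm.

Suppose first that $\xi\sim N(0,I)$. Then $l$ predictors from one block explain variance $g^2l/(l+\tau)$, which is increasing and concave in $l$. Hence every set $S_\theta=\{x_{i\theta_i}:i\le k\}$ is optimal, with risk $r$. Its residual is
$$e_\theta=\sqrt r\,(w_0z_0+w_1\zeta_\theta),\qquad\zeta_\theta=k^{-1/2}\sum_iz_{i\theta_i},\qquad w_1^2=1-w_0^2=a_2/r.$$
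Here $z_0$ is a unit combination of $e,f_1,\dots,f_k$ that does not depend on $\theta$.

*Step 2: The planted model.* Put
$$D_\theta=w_0w_1(z_0\zeta_\theta^T+\zeta_\theta z_0^T)+w_1^2\zeta_\theta\zeta_\theta^T,\qquad\nu^2=\|D_\theta\|_F^2=\frac{a_2(2r-a_2)}{r^2}.$$
Define $\lambda>0$ by $n\lambda^2\nu^2/4=(1-\tau)k\log B$. Under $P_\theta$, let $\xi\sim N(0,I-\lambda D_\theta)$. Since $a_2/r\le\nu^2\le1$, (13) gives $\lambda\to0$ and $r\lambda^2\nu^2=o(a)$.

We check that $P_\theta\in\mathcal G(a,r,\bar\kappa)$ eventually. All variances change by a factor $1+o(1)$, so $\kappa\le(1+o(1))(1+B/\tau)\le\bar\kappa$. Next,
$$R^*\le\operatorname{Var}_\theta(e_\theta)=r(1-\lambda\nu^2). \tag{14}$$
Finally, $\sqrt A$ is at most the norm of the projection of $e_\theta$ onto all predictors. The part $e_\theta-\sigma_0e$ has variance $(1+o(1))a_1$. The projection of $\sigma_0e$ has norm at most $\sigma_0\lambda\nu/\sqrt{1-\lambda\nu}=o(\sqrt a)$. Thus $A\le a$ eventually.

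*Step 3: Missing $S_\theta$ loses the improvement.* Let $\beta$ be feasible, with $qk$ of its variables in $S_\theta$. Put $v=y-x^T\beta$ and $\Delta=|v|^2-r$, which is nonnegative by Step 1.

The coefficient of $e$ in $v$ is $\sigma_0$, and the coefficient of $z_{ij}$ is $\sqrt\tau\beta_{ij}$. By Cauchy–Schwarz,
$$(v^T\zeta_\theta)^2\le q(|v|^2-\sigma_0^2)=q(\Delta+a_1).$$
Also $w_1^2|v|^2\le\Delta+a_1$. Hence
$$|v^TD_\theta v|\le3w_1|v|\,|v^T\zeta_\theta|\le3\sqrt q\,(\Delta+a_1).$$
Once $3\lambda\le1$, we have $R(\beta)=r+\Delta-\lambda v^TD_\theta v\ge r-3\lambda\sqrt q\,a_1$. Using (14) and $a_1\le2r\nu^2$, we obtain
$$\mathcal E(\beta)\ge(1-6\sqrt q)\,r\lambda\nu^2. \tag{15}$$

*Step 4: Every estimator misses $S_\theta$.* Draw $\theta$ uniformly, and reveal all $n$ copies of $\xi$ to the estimator. Let $\Lambda_{\theta'}$ be the likelihood ratio of $P_{\theta'}$ against $N(0,I)$.

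For $J\subseteq\{1,\dots,k\}$, let $\Lambda_J$ be the likelihood ratio of the marginal of $P_\theta$ on $z_0$ and $(z_{i\theta_i})_{i\in J}$. Under $P_\theta$, the variables $z_{ij}$ with $j\ne\theta_i$ are independent standard normal variables, independent of all other coordinates. If $\theta'$ agrees with $\theta$ exactly on $J$, integrating these variables out of $\Lambda_{\theta'}$ gives $\Lambda_J$.

Let $\mu$ range over the nonzero eigenvalues of the restriction of $\lambda D_\theta$ to this marginal. They tend to zero uniformly, and $\sum\mu^2\le\lambda^2\nu^2|J|/k$. A Gaussian integral gives, eventually and for all $J$,
$$E_\theta\Lambda_J^\tau=\prod_\mu\{(1-\mu)^{\tau}(1+\tau\mu)\}^{-n/2}=\exp\Big\{(1+o(1))\frac{n\tau(1+\tau)}4\sum\mu^2\Big\}\le B^{(\tau-\tau^3/2)|J|}.$$

Fix $q>0$. Let $W$ be the sum of $B^{-k}\Lambda_{\theta'}$ over those $\theta'$ that agree with $\theta$ in at least $qk$ places. At most $B^{k-|J|}$ vectors $\theta'$ have agreement set $J$. Conditional Jensen and the subadditivity of $s\mapsto s^\tau$ give
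$$E_\theta W^\tau\le\sum_{|J|\ge qk}B^{-\tau|J|}E_\theta\Lambda_J^\tau\le\big(2B^{-q\tau^3/2}\big)^k\to0.$$

The posterior probability of those $\theta'$ is $W/\bar\Lambda$, where $\bar\Lambda=B^{-k}\sum_{\theta'}\Lambda_{\theta'}$. Since $\bar\Lambda$ is the likelihood ratio of the mixture, $P(\bar\Lambda\le s)\le s$ under the mixture. Thus $W/\bar\Lambda\to0$ in probability. As $q$ was arbitrary, a posterior draw $\theta'$ satisfies $E|S_\theta\cap S_{\theta'}|=o(k)$.

Let $\pi_j$ be the posterior probability that predictor $j$ belongs to $S_\theta$. Any data-dependent set $\tilde S$ of size at most $k$ satisfies
$$E|\tilde S\cap S_\theta|=E\sum_{j\in\tilde S}\pi_j\le\Big(k\,E\sum_j\pi_j^2\Big)^{1/2}=\big(k\,E|S_\theta\cap S_{\theta'}|\big)^{1/2}=o(k),$$
uniformly over estimators. By (15), under the uniform prior,
$$\mathcal E(\tilde\beta)\ge(1-o_P(1))\,r\lambda\nu^2=(1-o_P(1))\,2\sqrt{\frac{(1-\tau)a_2(2r-a_2)k\log B}{n}}.$$
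The right side is at least $(1-o_P(1))(1-\tau)(1+\tau)^{-1/2}\psi$. Choosing $\tau$ small in terms of $\eta$ completes the proof. ∎
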